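# Adding all split cuts to the Lovász-Schrijver formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bodur, Dash and Günlük strengthened the Lovász-Schrijver extended formulation with 0-1 split cuts, and showed that $\lceil n/2\rceil$ rounds give the integer hull when there are $n$ binary variables. We ask what is gained by adding *all* split cuts, with the products of binary variables treated as integer variables. For bounded 0-1 mixed-integer sets we determine the worst case exactly. Proving infeasibility takes $\lceil n/3\rceil$ rounds, and the fraction of the integrality gap that can remain after $r$ rounds is $2^{-r}\sum_{k<n-2r}\binom rk$. Thus the gap collapses after about $2n/5$ rounds, but vanishes only after $\lceil n/2\rceil$. A family of $O(n^2)$ splits already attains these bounds. For pure 0-1 sets, the worst-case rank is $(1/2-o(1))n$. However, inequalities with integer coefficients of absolute value $2^{o(n)}$ have rank at most $(2/5+o(1))n$, and the constant $2/5$ is best possible.

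*Keywords:* Integer programming, lift-and-project, split cuts, rank

## 1 Introduction

Let $P\subseteq[0,1]^n\times\mathbb R^{n'}$ be a rational polytope, and let $P^{IP}$ consist of its points whose first $n$ coordinates are integral. The classical lift-and-project procedures [1, 13, 16] reach $\mathrm{conv}(P^{IP})$ in $n$ rounds. Bodur, Dash and Günlük [2] observed that the Lovász-Schrijver operator adds only one cut from each split $0<x_i<1$ to its extended formulation. Their operator $\tilde N$ adds every cut from these $n$ splits, and needs at most $\lceil n/2\rceil$ rounds. They also suggested using larger families of splits.

In this paper we ask how far this idea can go. The variable representing $x_ix_j$ is integral at every lifted solution, so each quadratic polynomial with integer coefficients defines a valid split. Let $N_*$ be the operator that uses all of them. What do $r$ rounds of $N_*$ guarantee, and which splits are responsible?

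We show that the largest fraction of an integrality gap that can survive $r$ rounds is exactly

$$V_r(n)=2^{-r}\sum_{0\le k<n-2r}\binom rk .$$

This is the probability that $r$ independent steps, each of length 2 or 3 with equal probability, cover a distance less than $n$. It drops from nearly one to nearly zero around $r=2n/5$. If $P^{IP}$ is empty, the worst case is $\lceil n/3\rceil$ rounds. Both guarantees come from $O(n^2)$ splits, over whose closure one can optimize in polynomial time. In contrast, splits on the original variables alone can leave the entire gap open until round $\lceil n/2\rceil$.

The extremal example for the gap has one continuous variable. For pure 0-1 sets, general splits can also round the objective, and lower bounds are harder to obtain. We prove that the constants $2/5$ and $1/2$ remain optimal there, for inequalities with subexponential and arbitrary coefficients respectively.

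Earlier sharp bounds concern cuts in the original variables. The induction over centers of faces that we use in Section 3 is due to Chvátal, Cook and Hartmann [4]. Their cropped cube needs $n$ rounds of split cuts [7] or of the semidefinite Lovász-Schrijver operator [5, 10], the latter even when combined with Chvátal-Gomory cuts [5].

Using the integrality of product variables is not a new idea. It appears in quadratic 0-1 optimization [3, 9] and in proof complexity [11], and Cornuéjols and Patil [8] derive the Lovász-Schrijver strengthening from splits on these variables. To our knowledge, the worst-case rank and gap of the resulting closure have not been determined.

Two further ideas are borrowed in Section 4. From Rothvoß and Sanità [15] we take the use of random knapsack weights that admit no good Diophantine approximation. Our analysis of subset sums starts from a measure-growth argument in the spirit of Lueker [14].

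Section 2 defines the operators. Section 3 determines their worst-case behavior on mixed-integer sets, and Section 4 treats pure 0-1 sets.

## 2 Preliminaries

Throughout, $n\ge1$ and $P$ is a rational polytope as above. We call $x_i$ and $1-x_i$, for $i\le n$, *literals*. We use Hoeffding's inequality [12]: for independent uniform signs $v_i$ and $s\ge 0$, we have $\Pr[a\cdot v\ge s]\le\exp(-s^2/(2\|a\|_2^2))$.

### 2.1 The Lovász-Schrijver formulation

We regard a lifted point as a linear functional $L$ on the span of $1$, $x_j$ and $x_ix_j$, where $i\le n$ and $j\le n+n'$. It belongs to the Lovász-Schrijver formulation $M(P)$ if $L(1)=1$, $L(x_i^2)=L(x_i)$ for $i\le n$, and

$$(L(C),L(Cx))\in\mathrm{cone}(\{1\}\times P)\quad\text{for every literal }C. \tag{1}$$

As $P$ is bounded, (1) is equivalent to the usual linearized products of literals and constraints. The projection of $L$ is $L(x)\in P$.

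We call $L(C)$ the *mass* of $C$. If it is positive, then $L(Cx)/L(C)\in P$ is the *point* of $C$. Otherwise the vector in (1) is zero, and $C$ is *null*.

### 2.2 Split cuts in the lifted space

An *integer quadratic* is a polynomial $q$ in $x_1,\dots,x_n$ of degree at most two with integer coefficients. It defines the split set $S_q=\{L:0<L(q)<1\}$. A family $\mathcal Q$ of integer quadratics gives the operator

$$P\ \mapsto\ \mathrm{proj}_x\bigcap_{q\in\mathcal Q}\mathrm{conv}(M(P)\setminus S_q).$$

We consider four such operators:

- $\tilde N$ uses the variables $x_1,\dots,x_n$;
- $N_{\rm lin}$ uses all integer quadratics of degree at most one;
- $\bar N$ uses the products of two literals;
- $N_*$ uses all integer quadratics.

In [2], $\tilde N$ is defined from the formulation $\hat M(P)$ that omits the equations $L(x_i^2)=L(x_i)$. The definitions agree, because $M(P)$ is a face of $\hat M(P)$ and contains its 0-1 split closure [2, Lemma 3.2].

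Split closures of rational polyhedra are rational polyhedra [6], so all four operators can be iterated. They preserve $P^{IP}$, are monotone under inclusion, and $N_*$ is the strongest. As in [2], the standard disjunctive formulation allows one to optimize over $\bar N(P)$ in polynomial time. The *rank* of an inequality is the number of rounds after which it becomes valid.

## 3 The worst-case strength of the operators

We define $V_r(m)$ for all integers $m$ by the formula in the introduction. It is nondecreasing in $m$, vanishes exactly when $m\le2r$, and satisfies

$$V_0(m)=1\ \ (m\ge1),\qquad V_{r+1}(m)=\tfrac12\big(V_r(m-2)+V_r(m-3)\big). \tag{2}$$

A point lies *over* a face of $[0,1]^n$ if its first $n$ coordinates lie in that face.

### 3.1 Analyzing the splits on products of literals

The two sides of a product split make unequal progress. The next proof averages this progress over the four products of two variables.

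**Theorem 3.1.** *If $P^{IP}=\emptyset$, then $\bar N^{\lceil n/3\rceil}(P)=\emptyset$. Otherwise, let $z_{LP}$, $z_{IP}$ and $z_r$ be the maxima of $c\cdot x$ over $P$, $P^{IP}$ and $\bar N^r(P)$. Then*

$$z_r-z_{IP}\le V_r(n)\,(z_{LP}-z_{IP}).$$

*Proof.* We begin with the second claim. We may assume $z_{LP}>z_{IP}$, and put $t=(c\cdot x-z_{IP})/(z_{LP}-z_{IP})$. We show by induction that $t\le V_r(m)$ at all points of $R=\bar N^r(P)$ over faces of dimension $m$. This is clear for $r=0$.

Let $L\in M(R)$ certify a point of $\bar N(R)$ over a face $F$ of dimension $m$. If $m\le1$, then (1) shows that $L(x)\in\mathrm{conv}(P^{IP})$. Otherwise, take literals $C,D$ of two distinct variables that are free in $F$. The split on $CD$ gives

$$L=\lambda L^1+(1-\lambda)L^0,\qquad L^1(CD)=1,\quad L^0(CD)=0,\quad\lambda=L(CD),$$

where $L^0,L^1\in M(R)$ lie over $F$. A term with weight zero is omitted.

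In $L^1$ the literals $1-C$ and $1-D$ are null, so $L^1(Ct)=L^1(t)$. If $m\ge3$, the points of the literals of a third free variable lie over faces of dimension $m-3$. Hence $L^1(t)\le V_r(m-3)$. This also holds for $m=2$, when $L^1(x)\in P^{IP}$.

In $L^0$, either $C$ is null or its point satisfies $C=1$ and $D=0$. Hence $L^0(Ct)\le L^0(C)V_r(m-2)$. Together these give

$$L(Ct)\le L(CD)\,V_r(m-3)+L(C(1-D))\,V_r(m-2).$$

Summing over the four choices of $(C,D)$ yields $2L(t)\le V_r(m-3)+V_r(m-2)$, and (2) completes the induction.

Now let $P^{IP}=\emptyset$. We show that $R$ has no point over a face of dimension at most $3r$, which is again clear for $r=0$. Suppose $L$ is as above with $m\le3r+3$. Then $m\ge2$, and the argument above shows that $L^1$ cannot exist. So all four values $L(CD)$ are zero, although they sum to one. $\square$

### 3.2 Analyzing general splits

From now on we use the coordinates $\chi_i=2x_i-1$ and put $\chi_0=1$. Fix a face $F$ of the cube $[-1,1]^n$ whose set $I$ of free coordinates has at least three elements. We identify $F$ with $[-1,1]^I$ and write $\bar I=I\cup\{0\}$.

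The *norm* of a point of $F$ is its $\ell_1$-norm on $I$. For an integer $k\le|I|$, a point of norm at most $k$ is a convex combination of vectors in $\{0,\pm1\}^I$ with exactly $k$ nonzero entries.

A symmetric matrix $Z$ on $\bar I$ with constant positive diagonal defines a functional by $L(\chi_i\chi_j)=Z_{ij}/Z_{00}$, with the fixed variables substituted. Denote the literal $(1+\sigma\chi_i)/2$ by $(i,\sigma)$. Its mass $\lambda$ and point $u$ in $Z$ are given by

$$\tfrac12Z(e_0+\sigma e_i)=\lambda\,(1,u).$$

Here we do not divide masses by $Z_{00}$. It suffices to check (1) for the free variables. Adding the two conditions for one free variable gives those for the fixed variables.

To track a further quantity $t$, we use a *load* $\tau\in\mathbb R^{\bar I}$, with $\tau_i/Z_{00}$ representing $L(t\chi_i)$. The load of the literal $(i,\sigma)$ is $(\tau_0+\sigma\tau_i)/2$. The value of $t$ at its point is its load divided by its mass. Any assignment of numbers to the literals defines a load, provided that the two literals of each variable have the same sum $\tau_0$.

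The identity matrix $\mathrm{Id}$ represents the uniform distribution on the vertices of $F$. We will write it as a sum of two *pieces* in one of the following ways, which we call *standard pairs*. In each, $\Delta$ is the adjacency matrix of a graph on $\bar I$ whose edges carry signs $\pm1$.

1. The pieces are $\frac12(\mathrm{Id}\pm\Delta)$. The graph is a single edge $\{0,j\}$ or a matching on $I$.
2. There is a *small* piece $\frac14(\mathrm{Id}+\Delta)$ and a *large* piece $\frac14(3\,\mathrm{Id}-\Delta)$. The graph either lies on $I$ and has maximum degree at most two, or is a triangle $\{0,i,j\}$ whose signs have product one.
3. The pieces are $\frac12\mathrm{Id}+\frac b4\Delta$ for $b=\pm1$. The graph is a four-cycle with $\Delta_{0j}=\Delta_{ij}=s_j$ and $\Delta_{0k}=-\Delta_{ik}=s_k$, for distinct $i,j,k\in I$.

Multiplying by $e_0+\sigma e_i$ gives the following facts.

- Every literal is null, or has mass at least $1/8$ and a point of norm at most three with entries in $\{0,\pm\frac13,\pm\frac12,\pm1\}$.
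- Null literals occur only in small pieces and in the pair of an edge $\{0,j\}$. In the latter, each literal of $j$ is null in exactly one piece.
- In piece $b$ of type 3, the *light* literals $(j,-bs_j)$ and $(k,-bs_k)$ have mass $1/8$. Their complements are *heavy*. They have mass $3/8$ and points
$$bs_je_j+\tfrac13(bs_ke_k+e_i)\qquad\text{and}\qquad bs_ke_k+\tfrac13(bs_je_j-e_i). \tag{3}$$
- Outside small pieces, every literal that is neither null nor light has mass at least $1/4$ and a point of norm at most two.

We say that $Z$ *avoids* $q$ if its functional is not in $S_q$.

**Lemma 3.2.** *If $\mathrm{Id}$ does not avoid an integer quadratic $q$, then both pieces of some standard pair avoid $q$. The edges of its graph involve only $0$ and variables on which $q$ depends on $F$. If $q$ is linear, the graph is a single edge $\{0,j\}$.*

*Proof.* On the vertices of $F$ we can write

$$q=\bar q+\frac14\sum_{i<j\in\bar I}w_{ij}\chi_i\chi_j,\qquad w_{ij}\in\mathbb Z, \tag{4}$$

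where the mean $\bar q$ is $1/4$, $1/2$ or $3/4$. For $i,j\in I$, the number $w_{ij}$ is the coefficient of $x_ix_j$. Therefore

$$4\bar q\equiv\sum_{i<j\in I}w_{ij}\pmod 2. \tag{5}$$

Let $G$ be the graph on $I$ formed by the nonzero $w_{ij}$. Give each edge the weight $|w_{ij}|$ and the sign of $w_{ij}$.

First suppose that some variable $i$ meets all edges of $G$. We can choose $i$ so that $q$ depends on it. On each branch $\chi_i=\pm1$, the function $q$ is affine in $x$ with integer coefficients, so its mean is in $\frac12\mathbb Z$. If this mean is $1/2$, branch once more on a variable with a nonzero coefficient there. One resulting mean is at most 0 and the other is at least 1.

Group the leaves according to whether their mean is at most 0 or at least 1. The two matrices $\mathbb E[1_{\rm group}\,\chi\chi^\top]$ sum to $\mathrm{Id}$ and avoid $q$. With no second branching, as always happens for linear $q$, they form the pair of the edge $\{0,i\}$. With one second branching, one group is a single leaf, and we get a triangle of type 2. With two second branchings, we get type 1 if both use the same variable, and type 3 otherwise.

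In the remaining case, $G$ has two disjoint edges or is a triangle. Suppose $\bar q=1/2$. Then $G$ has a matching of weight at least two, since in a triangle (5) forces an even weight. The corresponding pieces of type 1 give $q$ values at least $\frac12+\frac24$ and at most $\frac12-\frac24$.

Otherwise we may assume $\bar q=1/4$, replacing $q$ by $1-q$ if necessary. Then $G$ has a subgraph of maximum degree at most two and weight at least three. Indeed, if $G$ has at least three edges, take the triangle, or two disjoint edges and any third. If it has only two, their total weight is odd by (5). The corresponding pieces of type 2 give $q$ values at least $\frac14+\frac34$ and at most $\frac14-\frac3{12}$. $\square$

**Lemma 3.3.** *The pieces of every standard pair have loads with sum $e_0/2$ such that the load of each literal lies between zero and its mass, and is zero if its point has norm greater than two.*

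*Proof.* For type 1, give every literal half of its mass. For type 2, give $1/4$ to every literal of the large piece and nothing to the small piece. For type 3, give $1/4$ to heavy literals, zero to light literals, and $1/8$ to the others. $\square$

### 3.3 Matching lower bounds

Let $P_0$ be the convex hull of the midpoints of the edges of the cube. This is the cropped cube of [4], and it has no integer point. Using one continuous variable $t$, define

$$P_1=\mathrm{conv}\big(([-1,1]^n\times\{0\})\cup(P_0\times\{1\})\big).$$

For the objective $t$ over $P_1$, we have $z_{LP}=1$ and $z_{IP}=0$.

**Theorem 3.4.** *For every $r\ge0$:*

*(a) $\max\{t:(\chi,t)\in N_*^r(P_1)\}=V_r(n)$.*

*(b) $N_*^r(P_0)\ne\emptyset$ if $3r<n$.*

*(c) If $2r<n$, then $N_{\rm lin}^r(P_0)\ne\emptyset$ and the maximum of $t$ over $N_{\rm lin}^r(P_1)$ is $1$.*

*Proof.* The upper bound in (a) is Theorem 3.1. For the lower bound, we show that $R=N_*^r(P_1)$ contains the center of each $m$-dimensional face with $t=V_r(m)$. This holds for $r=0$. In the inductive step we may assume $m\ge3$, since points with $t=0$ belong to the integer hull.

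Let $F$ have dimension $m$, and put $\alpha=V_r(m-3)$ and $\beta=V_r(m-2)$. By induction, $R$ contains $(u,\alpha)$ for all $u\in F$ of norm at most three. It contains $(u,t)$ for all $t\in[\alpha,\beta]$ if the norm is at most two.

For a piece $Z$ of a standard pair, let $\tau$ be its load from Lemma 3.3. Then $Z$ with the load $\alpha Ze_0+(\beta-\alpha)\tau$ defines a point of $M(R)$. For every pair, the two pieces sum to $\mathrm{Id}$ with load $\frac12(\alpha+\beta)e_0$. This point is therefore in $M(R)$, and by Lemma 3.2 it survives every split. It projects to the center of $F$ with $t=V_{r+1}(m)$.

For (b), omit the loads. All points of literals have norm at most three, so the centers of faces of dimension greater than $3r$ survive $r$ rounds.

For (c), only the pairs of edges $\{0,j\}$ are needed, and their points have norm at most two. Hence the centers of faces of dimension greater than $2r$ survive, with $t=1$ in the case of $P_1$. $\square$

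**Corollary 3.5.** *Over rational polytopes with $n$ binary variables, both $\bar N$ and $N_*$ need exactly $\lceil n/3\rceil$ rounds in the worst case to prove infeasibility, and exactly $\lceil n/2\rceil$ to obtain the integer hull. The worst-case fraction of the gap left after $r$ rounds is $V_r(n)$. For fixed $\epsilon>0$, it is at least $1-e^{-\Omega(n)}$ if $r\le(2/5-\epsilon)n$, and at most $e^{-\Omega(n)}$ if $r\ge(2/5+\epsilon)n$.*

The last sentence follows from Hoeffding's inequality. The lifted points that survive in Theorem 3.4 come from probability distributions. Its conclusions therefore also hold if positive semidefiniteness is imposed after each closure, as proposed in [2].

## 4 Application to pure 0-1 sets

In this section $n'=0$. A small enough gap can now be removed by rounding.

**Corollary 4.1.** *An inequality $c\cdot x\le c_0$ that is valid for $P^{IP}$, with $c\in\mathbb Z^n\setminus\{0\}$, has $N_*$-rank at most $\frac25\big(n+\sqrt{n\ln\|c\|_1}\big)+2$.*

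*Proof.* By Theorem 3.1 we may assume $P^{IP}\neq\emptyset$. Let $r$ be the least integer with $5r/2-n>\sqrt{n\ln\|c\|_1}$. If $r>n$, then $V_r(n)=0$. Otherwise

$$V_r(n)\le\exp(-2(5r/2-n)^2/r)<1/\|c\|_1.$$

The initial gap is at most $\|c\|_1$, so $z_r<z_{IP}+1$. One further round with $q=c\cdot x-z_{IP}$ gives the inequality. $\square$

We will show that neither $2/5$ in this corollary nor $1/2$ in Corollary 3.5 can be lowered for pure 0-1 sets. The plan is to let the violation of a knapsack inequality play the role of the continuous variable.

### 4.1 Choosing the weights

If $v$ is indexed by a subset of the coordinates, $a\cdot v$ denotes the sum over that subset.

**Lemma 4.2.** *For every $\epsilon\in(0,1/10)$ there is $\eta\in(0,1)$ such that, for all large $n$, some $a\in\mathbb R^n$ with $1\le a_i\le1+o(1)$ has the following properties for every index set $T$ with $|T|\ge\epsilon n$.*

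*(i) $\sum_{i\in T}\mathrm{dist}(\lambda a_i,\mathbb Z)\ge\sqrt n$ whenever $1/5\le|\lambda|\le8^n$.*

*(ii) Every $z\in[-\eta,\eta]^T$ is a convex combination of vectors $v\in\{\pm1\}^T$ with $|a\cdot(v-z)|\le2^{\epsilon n-|T|}$.*

*Proof.* Put $\beta=\epsilon^2/100$ and $\eta=\beta/10$. Fix $\gamma\in(0,\eta]$ and choose the $a_i$ independently and uniformly in $[1,1+\gamma]$. We show that (i) and (ii) hold with probability $1-o(1)$. The lemma follows by letting $\gamma$ tend to zero sufficiently slowly.

*Step 1: Diophantine approximation.* For fixed $|\lambda|\ge1/5$ and $\rho>0$, we have $\Pr[\mathrm{dist}(\lambda a_i,\mathbb Z)\le2\rho]\le24\rho/\gamma$. Take a net of spacing $\rho/2$ in the range of $\lambda$. The probability that this event holds for at least $\beta n$ indices at some net point is at most

$$O(8^n/\rho)\,2^n(24\rho/\gamma)^{\beta n},$$

which tends to zero for a small constant $\rho$. We may therefore assume that

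$$|\{i:\mathrm{dist}(\lambda a_i,\mathbb Z)\le\rho\}|<\beta n\qquad\text{whenever }1/5\le|\lambda|\le8^n. \tag{6}$$

This implies (i).

The next three steps show that the following holds with probability $1-o(1)$.

$(*)$ *Let $U,J$ be disjoint index sets with $|J|=\lceil4\beta n\rceil$, and let $c\in\mathbb Z^U$ with $\|c\|_\infty\le n^2$. For each $|s|\le\beta n$, there is $v\in\{\pm1\}^{U\cup J}$ with $c\cdot v_U\ge0$ and $|a\cdot v-s|\le2^{-|U|}$.*

There are $e^{O(n\log n)}$ triples $(U,J,c)$. We may thus fix one and discard events of probability $e^{-\Omega(n^{5/4})}$. Partition $J$ into $J_1,J_2,J_3$ with $|J_1|=\lceil2\beta n\rceil$ and $|J_2|=\lceil n^{1/4}\rceil$. Put $\omega=2^{-|U|-n^{2/3}}$.

*Step 2: sums over $U$.* Start with $A=[-\omega/2,\omega/2]$, and replace $A$ by $(A-a_i)\cup(A+a_i)$ for each $i\in U$ in turn. The measure $|A|$ never decreases and never exceeds $2^{-n^{2/3}}$.

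Given the earlier steps, the expected overlap of the two translates is at most $|A|^2/\gamma$. It therefore exceeds $|A|/n$ with probability at most $n2^{-n^{2/3}}/\gamma$. Except with probability $e^{-\Omega(n^{4/3})}$, this happens in at most $n^{2/3}$ steps. Every other step multiplies the measure by at least $2-1/n$, so the final measure is at least $2^{-2n^{2/3}-1}$.

The final set is the union of intervals of length $\omega$ centered at the sums $a\cdot v$, for $v\in\{\pm1\}^U$. By Hoeffding's inequality, those with $|a\cdot v|>n^{0.9}$ have total measure $e^{-\Omega(n^{0.8})}$. By the symmetry $v\mapsto-v$, those with $c\cdot v\ge0$ cover at least half of the union of the rest.

Hence there is an integer $\theta=o(n)$ such that the intervals with $c\cdot v\ge0$ and $|a\cdot v-\theta|\le1/2$ have a union $A'$ of measure $2^{-o(n)}$.

*Step 3: reaching most targets.* Let $\varphi$ be the uniform density on $A'$, and let $\mu$ be the law of $a\cdot v$ for uniform $v\in\{\pm1\}^{J_1}$. Then $\|\varphi\|_2^2=2^{o(n)}$. Since $A'$ has at most $|A'|/\omega$ components, the Fourier transforms satisfy

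$$|\hat\varphi(\xi)|\le\frac1{\omega|\xi|},\qquad\hat\mu(\xi)=\prod_{i\in J_1}\cos(2\pi a_i\xi).$$

By (6), $|\hat\mu(\xi)|\le e^{-\Omega(n)}$ for $1/10\le|\xi|\le8^n/2$. Thus

$$\int_{|\xi|\ge1/10}|\hat\varphi\hat\mu|^2\le e^{-\Omega(n)}\|\varphi\|_2^2+\frac4{\omega^28^n}=e^{-\Omega(n)}.$$

By Plancherel's theorem, $\|\varphi*\mu-\varphi*\psi\|_2=e^{-\Omega(n)}$, where

$$\psi(s)=\int_{-1/10}^{1/10}\hat\mu(\xi)\cos(2\pi s\xi)\,d\xi.$$

In this range $0<\hat\mu(\xi)\le e^{-\Omega(n\xi^2)}$, and $\hat\mu(\xi)=\Omega(1)$ for $|\xi|\le n^{-1/2}$. If $|s|\le n^{1/3}$, the cosine is at least $1/2$ for $|\xi|\le n^{-1/3}/6$, and the rest of the integral has absolute value $e^{-\Omega(n^{1/3})}$. So $\psi(s)=\Omega(n^{-1/2})$ for these $s$. It follows that

$$B=\{s:|s-\theta|\le n^{1/3}-1,\ (\varphi*\mu)(s)=0\}$$

has measure $e^{-\Omega(n)}$. Every other $s$ in this range is within $\omega/2$ of a signed sum over $U\cup J_1$ with $c\cdot v_U\ge0$.

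*Step 4: reaching all targets.* Both $\theta$ and $B$ depend only on the weights in $U\cup J_1$. Fix any values of these weights for which $B$ satisfies the bound above.

For $j\in J_2$, consider the signed sum $b_j=\sum_{i\in J_2}a_i-2a_j$. The linear map from $a_{J_2}$ to $b$ has determinant at least one in absolute value. So $b$ has density at most $\gamma^{-|J_2|}$. For fixed $s'$, the probability that all the numbers $s'-b_j$ lie in $B$ is at most

$$(|B|/\gamma)^{|J_2|}=e^{-\Omega(n^{5/4})}.$$

We may thus assume that this happens for no $s'\in\omega\mathbb Z$ with $|s'-\theta|\le3$. Note that $|b_j|=O(n^{1/4})$, so all $s'-b_j$ are in the range of Step 3.

Given $|s|\le\beta n$, flipping signs one at a time gives a signed sum over $J_3$ within 2 of $s-\theta$. Subtract it from $s$ and round to the nearest $s'\in\omega\mathbb Z$. Choosing $j$ with $s'-b_j\notin B$ proves $(*)$, with error at most $\omega$.

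*Step 5: proof of (ii).* By separation, it suffices to find, for each $c\in\mathbb R^T$, a vector $v$ as in (ii) with $c\cdot(v-z)\ge0$. Write $c=\lambda a_T+c'$, where $\lambda$ is a median of the ratios $c_i/a_i$. Scale so that $\|c'\|_1\in\{0,1\}$.

Let $k=\lceil\epsilon n/4\rceil$. Set $v_i=1$ on the $k$ largest entries of $c'$, and $v_i=-1$ on the $k$ smallest. Among the remaining indices, let $J$ consist of the $\lceil4\beta n\rceil$ with the smallest $|c_i'|$, and let $U$ be the rest. Then $|U|\ge|T|-\epsilon n+1$.

The coordinates already set contribute at most $\gamma k$ to $|a\cdot v|$, and $|a\cdot z|\le2\eta n$. Apply $(*)$ with the vector $\lfloor n^2c'_U\rfloor$, shifting the target by $\pm2^{-|U|}$ according to the sign of $\lambda$. This completes $v$ so that

$$|a\cdot(v-z)|\le2^{1-|U|}\le 2^{\epsilon n-|T|}\qquad\text{and}\qquad\lambda\,a\cdot(v-z)\ge0.$$

If $c'=0$, we are done. Otherwise the first $2k$ coordinates contribute at least $k/n\ge\epsilon/4$ to $c'\cdot v$, by the choice of the median. The coordinates in $J$ contribute at least $-\epsilon/10$, and those in $U$ at least $-1/n$. Since $c'\cdot z\le\eta$, we get $c'\cdot(v-z)>0$. $\square$

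### 4.2 Analyzing one round

Fix $\epsilon$, $\eta$ and $a$ as in Lemma 4.2. Fix $\zeta>0$ with $1-4\zeta\ge2^{-\epsilon/2}$, and put $\kappa=\zeta\eta/4$. Let

$$X=\{v\in\{\pm1\}^n:a\cdot v\le0\},$$

and let $R$ be any rational polytope with $X\subseteq R\subseteq[-1,1]^n$.

For a face $F$ of dimension $m\ge1$, let $h$ be the sum of its fixed coordinates. Let $p_F(s)$ be the point in its affine hull whose free coordinates are all equal and which satisfies $a\cdot p_F(s)=s$. The *height* $H_R(F)$ is the largest $s\in[0,1]$ with $p_F(s)\in R$, or zero if there is none.

We call $F$ *regular* if $m\ge5\epsilon n$ and $|h|\le n^{2/3}$. In this subsection $F$ is regular and $n$ is large. All estimates are uniform in $F$ and $R$. Put

$$\delta=2^{3\epsilon n-m},\qquad t(\chi)=a\cdot\chi+\delta.$$

On $F$ we have $t(\chi)=\bar a\cdot(1,\chi_I)$, where $\bar a_i=a_i$ for $i\in I$ and $\bar a_0=o(n)$.

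For $g\in\{0,\pm1\}^I$ with at most three nonzero entries, let $F_g$ be the subface with center $g$. For $u\in F$ of norm at most three, let $W(u)\in[0,1]$ be the maximum of $\sum_g\lambda_gH_R(F_g)$ over all convex combinations $u=\sum_g\lambda_gg$ of such vectors.

**Lemma 4.3.** *(a) Let $k$ be a constant. If $\chi\in F$ has $t(\chi)\le0$ and all but $k$ of its free coordinates in $[-\eta/2,\eta/2]$, then $\chi\in\mathrm{conv}(X)$.*

*(b) Let $u\in\{0,\pm\frac13,\pm\frac12,\pm1\}^I$ have norm at most three. Suppose that $\chi\in F$ agrees with $u$ wherever $|u_i|=1$, that $\|\chi_I-u\|_\infty\le\kappa$, and that $t(\chi)\le(1-\zeta)W(u)$. Then $\chi\in R$.*

*Proof.* (a) Round the exceptional coordinates to $\pm1$ at random, preserving their expectations. Shift the other free coordinates by a common amount $O(1/n)$ to preserve $a\cdot\chi$. This shift has mean zero. Now apply Lemma 4.2(ii) to these other coordinates. The resulting vertices satisfy $a\cdot v\le a\cdot\chi+\delta\le0$.

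(b) By (a), $p_{F_g}(-\delta)\in R$. By convexity, $p_{F_g}(H_R(F_g)-\delta)\in R$, and $t=H_R(F_g)$ at this point. Averaging these points gives $\chi'\in R$ with $t(\chi')=W(u)$. The point $\chi'$ is within $o(1)$ of $u$ in each free coordinate, and agrees with $u$ wherever $|u_i|=1$.

Define $z$ by $\chi=(1-\zeta)\chi'+\zeta z$. Then $z$ agrees with $u$ on the same coordinates, $\|z_I-u\|_\infty\le\eta/4+o(1)$, and $t(z)\le0$. So $z\in F$, and $z\in R$ by (a). $\square$

We next show that a split involving many variables can be avoided by a small move that barely changes $t$. We keep the notation (4).

**Lemma 4.4.** *There is a constant $k$ with the following property. If an integer quadratic depends on more than $k$ variables on $F$, then some symmetric matrix $\Delta$ on $\bar I$ with zero diagonal satisfies*

$$\max_{i,j}|\Delta_{ij}|\le\kappa/10,\qquad\|\Delta\bar a\|_\infty\le\delta,\qquad\sum_{i<j}w_{ij}\Delta_{ij}\ge4.$$

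*Proof.* Suppose there is no such matrix. We show that $w$ has $O(1)$ nonzero entries. By LP duality, there is $y\in\mathbb R^{\bar I}$ such that the numbers $d_{ij}=w_{ij}-y_i\bar a_j-y_j\bar a_i$ satisfy

$$\frac\kappa{10}\sum_{i<j}|d_{ij}|+\delta\|y\|_1<4.$$

In particular, $\sum|d_{ij}|=O(1)$ and $\|y\|_1\le4\cdot2^n$.

We use the following consequence of Lemma 4.2(i). Suppose that $|T|\ge\epsilon n$, that $|\lambda|\le8^n$, and that an integer vector is within $\ell_1$-distance $O(1)$ of $\lambda a_T$. Then $|\lambda|<1/5$. Hence $|\lambda|=O(1/n)$ and the integer vector has $O(1)$ nonzero entries.

Choose $T\subseteq I$ of size $\lceil\epsilon n\rceil$ and put $U=I\setminus T$. If $v\in\{\pm1\}^U$ and $|a\cdot v|\le\delta$, then

$$\sum_{i\in T}\Big|\sum_{j\in U}w_{ij}v_j-(y\cdot v)a_i\Big|\le\delta\|y\|_1+\sum_{i<j}|d_{ij}|=O(1).$$

Thus $|y\cdot v|=O(1/n)$. By Lemma 4.2(ii), $|y\cdot z|=O(1/n)$ for all $z\in[-\eta,\eta]^U$ with $a\cdot z=0$. By duality again, $\|y_U-\lambda a_U\|_1=O(1/n)$ for some $\lambda$.

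Apply this to two disjoint choices of $T$. The two sets $U$ cover $I$ and share at least $\epsilon n$ elements, so their multipliers differ by $O(1/n^2)$. Hence $\|y_I-\lambda a_I\|_1=O(1/n)$ for a single $\lambda=O(2^n)$, and

$$\sum_{i<j\in I}|w_{ij}-2\lambda a_ia_j|=O(1).$$

One row of this sum gives $|\lambda|=O(1/n)$. Consequently only $O(1)$ of these $w_{ij}$ are nonzero, and the other terms give $|\lambda|=O(1/n^2)$. Thus $\|y_I\|_1=O(1/n)$. Finally,

$$\sum_{j\in I}|w_{0j}-y_0a_j|\le O(1)+|\bar a_0|\,\|y_I\|_1=O(1),$$

so only $O(1)$ of the $w_{0j}$ are nonzero. $\square$

The remaining splits reduce to standard pairs. Call a load $\tau$ *admissible* if the pieces of every standard pair have loads, with sum $\tau$ and entries in $[-10,10]$, such that:

- each null literal has load zero;
- each literal with mass $\lambda>0$ and point $u$ has load at most $\lambda W(u)$.

Negative loads are allowed.

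**Lemma 4.5.** *If $\tau$ is admissible, then $H_{N_*(R)}(F)\ge(1-3\zeta)\tau_0-3\delta$.*

*Proof.* The pair of the edge $\{0,i\}$ shows that

$$(\tau_0+\sigma\tau_i)/2\le W(\sigma e_i)/2. \tag{7}$$

We will need a way to correct row sums. For $|T|\ge\epsilon n$ and $f\in\mathbb R^T$, let $E_T(f)$ have zero diagonal and off-diagonal entries $(y_i+y_j)/(a_ia_j)$, where

$$y_i=\frac1{|T|-2}\Big(a_if_i-\frac{a\cdot f}{2|T|-2}\Big).$$

This matrix is symmetric and linear in $f$. Its entries are $O(\|f\|_\infty/n)$, and $E_T(f)a_T=f$.

Put $\tau'=(1-3\zeta)\tau-2\delta e_0$. Define a symmetric matrix $Z$ by

$$Z_{00}=1,\qquad Z_{0j}=\frac{\tau_0'-\bar a_0}{\sum_{i\in I}a_i},\qquad Z_{II}=\mathrm{Id}+E_I(f),$$

where $f_j=\tau_j'-a_j-Z_{0j}\bar a_0$. Then $Z\bar a=\tau'$, and all off-diagonal entries of $Z$ are $o(1)$. Its projection is $p_F((1-3\zeta)\tau_0-3\delta)$. It remains to show that $Z\in\mathrm{conv}(M(R)\setminus S_q)$ for each integer quadratic $q$. Let $K$ be the set of variables on which $q$ depends on $F$, and take $k$ from Lemma 4.4.

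*Case 1: $|K|\le k$.* Put $\bar K=K\cup\{0\}$ and $T=I\setminus K$. We first decompose $Z_{\bar K\bar K}$ into blocks $Y^\ell$ that avoid $q$, and $\tau'$ into loads $\tau^\ell$.

Take the standard pair from Lemma 3.2, with the loads given by admissibility. If $\mathrm{Id}$ already avoids $q$, take instead the single piece $\mathrm{Id}$ with load $\tau$, which satisfies the same literal bounds by (7). Restrict these pieces to $\bar K$ and multiply them by $1-\zeta$. Multiply their loads by $1-3\zeta$. We call the results the *main blocks*.

For each $v\in\{\pm1\}^K$, write $\bar v=(1,v)$ and add the *vertex block*

$$2^{-|K|}\Big(\zeta+\sum_{i<j\in\bar K}Z_{ij}\bar v_i\bar v_j\Big)\bar v\bar v^\top.$$

Its coefficient is bounded below by a positive constant, and it avoids $q$. Give it the load $-2\delta\,2^{-|K|}\bar v$ on $\bar K$ and zero on $T$. The products $\bar v_i\bar v_j$ are orthogonal, so the blocks sum to $Z_{\bar K\bar K}$. The loads sum to $\tau'$.

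We now extend each block to a symmetric matrix $Z^\ell$ with $Z^\ell\bar a=\tau^\ell$. Put $\Pi_\ell=2^{-|K|}\bar v\bar v^\top$ for a vertex block and $\Pi_\ell=0$ for a main block, so that $\sum_\ell\Pi_\ell=\mathrm{Id}$. For $j\in T$, set

$$Z^\ell_{\bar Kj}=\Pi_\ell Z_{\bar Kj}+\frac{\tau^\ell_{\bar K}-Y^\ell\bar a_{\bar K}-\Pi_\ell Z_{\bar KT}a_T}{\sum_{i\in T}a_i}.$$

Then set

$$Z^\ell_{TT}=Y^\ell_{00}Z_{TT}+E_T\big(\tau^\ell_T-Z^\ell_{T\bar K}\bar a_{\bar K}-Y^\ell_{00}Z_{TT}a_T\big).$$

These matrices have constant diagonals and satisfy $Z^\ell\bar a=\tau^\ell$. They sum to $Z$, because $Z\bar a=\tau'$ makes the correction terms sum to zero. All new off-diagonal entries are $o(1)$. If $(i,\sigma)$ is null in $Y^\ell$, then every term defining $Z^\ell_{\bar Kj}$ is orthogonal to $e_0+\sigma e_i$. So this literal stays null, and all points of $Z^\ell$ have $\chi_i=-\sigma$.

In the extension of a vertex block, each non-null literal has positive mass and nonpositive load. Its point has at most $k+1$ free coordinates equal to $\pm1$, and the others are $o(1)$. It lies in $R$ by Lemma 4.3(a).

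For a main block, consider a literal with mass $\lambda>0$ and point $u$ in the original piece. Its new mass is $(1-\zeta+o(1))\lambda$, and its new point is within $o(1)$ of $u$ in each coordinate.

The new point also agrees with $u$ wherever $|u_i|=1$. For a literal of $K$, this holds because the coordinates in $K$ are unchanged. For a literal of $T$, any such coordinate other than its own comes from a null literal.

Finally, the value of $t$ at the new point is at most

$$\frac{1-3\zeta}{1-\zeta+o(1)}\,W(u)\le(1-\zeta)W(u).$$

By Lemma 4.3(b) the point lies in $R$. Thus all $Z^\ell$ define points of $M(R)\setminus S_q$. Taking $q=0$ also shows that $Z\in M(R)$.

*Case 2: $|K|>k$.* We may assume that $Z$ does not avoid $q$. With $\Delta$ from Lemma 4.4, both $Z+\Delta$ and $Z-\Delta$ avoid $q$, and their off-diagonal entries are at most $\kappa/9$ in absolute value.

In either matrix, the literal $(i,\sigma)$ has mass at least $(1-\kappa/9)/2$. Its point has $\chi_i=\sigma$ and all other free coordinates in $[-\kappa,\kappa]$. By (7), its load under $(Z\pm\Delta)\bar a$ is at most $(1-3\zeta)W(\sigma e_i)/2$. Lemma 4.3(b) shows that $Z\pm\Delta\in M(R)$. $\square$

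### 4.3 Lower bounds on the rank

**Theorem 4.6.** *For every $\epsilon\in(0,1/10)$ and all large $n$, there is a rational polytope $P\subseteq[0,1]^n$ such that $P^{IP}$ is nonempty and has valid inequalities $c\cdot x\le c_0$, with $c\in\mathbb Z^n$, of each of the following kinds:*

*(a) $\|c\|_\infty\le2^{\epsilon n}$, and the $N_*$-rank is at least $(2/5-4\epsilon)n$;*

*(b) $\|c\|_\infty\le2^n$, and the $N_*$-rank is at least $(1/2-3\epsilon)n$.*

*Proof.* In the coordinates $\chi$, take $P=\mathrm{conv}(X\cup P_0)$, so that $P^{IP}=X$. Let $H_r$ denote height in $N_*^r(P)$. Every regular face has $H_0(F)=1$, since $p_F(1)\in P_0$.

Suppose that the whole cube has $H_r\ge s>0$, and put $c=\lfloor3na/s\rfloor$. Then $c\cdot\chi\le n$ on $X$, whereas $c\cdot\chi\ge2n$ at some point of $N_*^r(P)$. This gives an inequality of rank greater than $r$ with $\|c\|_\infty\le6n/s$. It has the same normal vector in the coordinates $x$. So it suffices to bound the heights from below.

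(a) Define

$$\alpha_r=\frac{(1-3\zeta)^r}n,\qquad\phi_r(F)=m-\epsilon h^2-6\epsilon n-\big(\tfrac52+10\epsilon\big)r.$$

We claim that $H_r(F)\ge\alpha_r\phi_r(F)$ for every face of positive dimension. This is trivial if $\phi_r(F)\le0$, and otherwise $F$ is regular. In particular, the claim holds for $r=0$.

Assume it for $r$, and let $\phi_{r+1}(F)>0$. Define $f\in\mathbb R^{\bar I}$ by $f_0=\phi_r(F)-3-9\epsilon$ and $f_i=-2\epsilon h$ for $i\in I$. Expanding the square gives

$$\phi_r(F_g)\ge f\cdot(1,g)+3-\|g\|_1.$$

Hence $W(u)\ge\alpha_r\,f\cdot(1,u)$ for points of norm at most three. For points of norm at most two, this bound improves by $\alpha_r$.

Give a piece $Z$ of a standard pair the load $\alpha_r(Zf+\tau)$, where $\tau$ is its load from Lemma 3.3. Its entries lie in $[-10,10]$ because $\|f\|_\infty\le n$. These loads show that $\alpha_r(f+e_0/2)$ is admissible. By Lemma 4.5,

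$$H_{r+1}(F)\ge\alpha_{r+1}\big(\phi_r(F)-\tfrac52-9\epsilon\big)-3\delta\ge\alpha_{r+1}\phi_{r+1}(F).$$

The last step uses $\delta\le2^{-3\epsilon n}$ and $\alpha_{r+1}\ge2^{-\epsilon n/2}/n$.

For $r=\lfloor(2/5-4\epsilon)n\rfloor$, the whole cube has $\phi_r\ge40\epsilon^2n\ge1$. Its height is therefore at least $2^{-\epsilon n/2}/n$, which proves (a).

(b) Put $\alpha_r=((1-4\zeta)/4)^r$. We claim that $H_r(F)\ge\alpha_r$ whenever $m\ge6\epsilon n+2r$ and $|h|\le2$. This holds for $r=0$.

Assume it for $r$, and let $m\ge6\epsilon n+2r+2$ and $|h|\le2$. Choose $\sigma\in\{\pm1\}$ with $|h+\sigma|\le1$. Call the literals $(i,\sigma)$ *good* and their complements *bad*. If $g$ has exactly two nonzero entries and one of them is $\sigma$, then $H_r(F_g)\ge\alpha_r$. Thus $W\ge\alpha_r$ at the point of a good literal, provided that this point has norm at most two.

We measure loads in units of $\alpha_r$. Let $\tau$ give $1/4$ to every good literal and zero to every bad one. We check that $\tau$ is admissible.

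Pairs of types 1 and 2, and pairs of type 3 with $s_j=s_k$, have a piece in which every good literal has mass at least $1/4$ and a point of norm at most two. Give the entire load to that piece.

In a pair of type 3 with $s_j=-s_k$, each piece has one heavy good literal and one heavy bad literal. Use the following loads in both pieces.

| | heavy | light | other |
|---|---|---|---|
| good | $1/4$ | $0$ | $1/8$ |
| bad | $1/8$ | $-1/8$ | $0$ |

In each piece the two literals of every variable sum to $1/8$, and the two loads sum to $\tau$. Only the bound for the heavy bad literal needs checking. By (3), its point is the average of three centers of subfaces, one of which has exactly two nonzero entries, $\sigma$ and $-\sigma$. So $W\ge\alpha_r/3$ there. Its mass is $3/8$, so the load $1/8$ is allowed.

Lemma 4.5 now gives

$$H_{r+1}(F)\ge(1-3\zeta)\alpha_r/4-3\delta\ge\alpha_{r+1},$$

because $\delta\le2^{-3\epsilon n}4^{-r-1}$ and $\alpha_r\ge2^{-\epsilon n/2}4^{-r}$. For $r=\lfloor(1/2-3\epsilon)n\rfloor$, the whole cube therefore has height at least $2^{5\epsilon n-n}$. This proves (b). $\square$

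## 5 Concluding remarks

No choice of splits in the Lovász-Schrijver space improves the bound $\lceil n/2\rceil$ of [2] for mixed-integer sets, and none improves its leading constant for pure 0-1 sets. For bounded sets, splits on product variables do help to close the gap and to prove infeasibility. For these two purposes, the products of two literals have the same worst-case guarantee as all splits together.

Our lower bounds place no restriction on the number of inequalities defining $P$. We also do not know whether the constant $2/5$ is optimal for pure 0-1 sets when the coefficients of the inequality are polynomially bounded. Finally, the same questions can be asked for higher levels of the Sherali-Adams hierarchy. Following our approach there would require a version of Lemma 3.2 for integer polynomials of higher degree.
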